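# The Price of Convexity in Leading Impulse Response Identification

Claude

*Autonomous unpublished manuscript*

**Abstract.** Calafiore, Novara and Taragna proposed to estimate an impulse response and cut off its tail by minimizing a single convex criterion, a weighted Elastic Net. We determine how much accuracy any such criterion must give up. We consider exponentially stable systems, a known persistently exciting input, white Gaussian output noise, and least squares with an arbitrary convex penalty chosen before the output is seen. The *price* is the ratio of the worst-case mean squared output error to its minimax value, as the number of data $N$ tends to infinity. Returning the zero model for the zero system, with probability bounded away from zero, costs a factor 2. Not exceeding the order of a finite impulse response with confidence $1-\beta$, uniformly over the system class, costs exactly $1+B$, where $\exp(-\sum_k k^{-1}\mathbb P\{\chi^2_k>Bk\})=1-\beta$. Staying inside the leading support, uniformly in the amplitude of the system, costs $(4+o(1))\log(1/\rho)\log(1/\beta)/\log\log(1/\beta)$ as $\beta\to0$, where $\rho$ is the decay rate. Latent group norms on nested groups match all three bounds. For nearly white inputs, the Elastic Net pays $(2+o(1))\log\log N$ with the best weights. A two-step estimator, which is not convex, meets all the requirements at price 1.

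## 1 Introduction

Finite impulse response (FIR) models of stable linear systems are traditionally obtained in two steps. An order is selected by a criterion such as AIC (Akaike, 1974), and the coefficients are then fitted by least squares. The probability of overestimating the order is given by a random walk formula (Shibata, 1976; Bhansali and Downham, 1977). The minimax squared error over exponentially decaying responses is of order $(\log N)/N$ (Goldenshluger, 1998).

Convex regularization merges the two steps. Calafiore, Novara and Taragna (2016), henceforth CNT, stressed that a sparse estimate is useful in identification only if its zeros lie in the tail. They defined the *leading order* as the index after which the envelope of the response falls below the standard error of one coefficient. They then gave conditions for a weighted Elastic Net estimate to vanish beyond that index, or beyond the true order of an FIR system. They did not analyze the accuracy of the estimate, and they left the choice of weights open.

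Other convex penalties also produce a zero tail. Examples are the wedge penalty (Micchelli, Morales and Pontil, 2013) and the latent group Lasso (Jacob, Obozinski and Vert, 2009) on nested groups. Yan and Bien (2017) proved support guarantees for the latter in an orthogonal design, with a threshold that grows with the dimension. Obozinski and Bach (2012) showed that it is a tightest convex homogeneous relaxation of a combinatorial penalty.

The closest lower bounds are due to Bellec (2018). He showed, for seminorm penalties, that a weak penalty lets noise through and a strong one biases large signals. Our lower bounds in Theorems 2 and 4 rest on the same mechanism. Celentano and Montanari (2022) and Tan, Yang and Rush (2026) bound the risk of general convex penalties in high-dimensional random designs, with no requirement on the support. The conflict between consistent selection and bounded normalized risk (Yang, 2005; Leeb and Pötscher, 2008) is a different phenomenon. It concerns all estimators, and by Proposition 1 it costs nothing to first order in our problem.

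In this paper we ask how far the approach of CNT can be improved, first by choosing the weights and then by allowing any convex penalty. Under white Gaussian noise, and for penalties that do not depend on the output, we find the sharp asymptotic constants. The central result concerns uniform recovery of FIR orders. A convex criterion whose risk is $1+B$ times the minimax risk cannot guarantee a higher confidence than the information criterion that charges $B$ per parameter, and one explicit norm attains this bound. To our knowledge, no exact tradeoff between order selection and risk over all convex penalties was previously known.

The proof builds an unfavorable system one short block of coefficients at a time. Each block points in a direction in which the estimator must suppress noise. Convexity then turns the accumulated suppression into bias.

Section 2 collects standard facts, and Section 3 describes the model and the criteria. Section 4 contains the main results. Section 5 shows how to compute the optimal estimate, and Section 6 evaluates the tradeoff numerically. The proofs are given in the Appendix.

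## 2 Notation and preliminaries

### 2.1 Notation

For a vector or sequence $x$, $\operatorname{ord}(x)$ is the index of its last nonzero entry. We set $\operatorname{ord}(0)=0$, and $\operatorname{ord}(x)=\infty$ if the support is infinite. The vectors $x_{\le n}$, $x_{>n}$ and $x_{(n,n']}$ keep the indicated entries of $x$ and have zeros elsewhere. The unit vectors are $e_i$, and $\|\cdot\|$ is the Euclidean or spectral norm. We write $\xi$ for a standard Gaussian vector, $\bar\Phi(t)=\mathbb P\{\xi_1>t\}$, and $\chi_k^2=\xi_1^2+\dots+\xi_k^2$.

### 2.2 Gaussian facts

We use the following results.

- For $t\ge0$, $\mathbb P\{\chi_k>\sqrt k+t\}\le e^{-t^2/2}$. For $F$ of class $C^1$, Poincaré's inequality gives $\operatorname{var}F(\xi)\le\mathbb E\|\nabla F(\xi)\|^2$ (Boucheron, Lugosi and Massart, 2013).
- If $z=\theta+\xi\in\mathbb R^q$ and $f$ is Lipschitz, then $\mathbb E\|f(z)-\theta\|^2=\mathbb E\{\|f(z)-z\|^2+2\operatorname{div}f(z)\}-q$ (Stein, 1981).
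- Increasing the covariance of a centered Gaussian vector does not increase the probability of a symmetric convex set (Anderson, 1955).

The identity of Sparre Andersen and Spitzer (Spitzer, 1956) gives

$$p(B)\doteq\mathbb P\{\chi_k^2\le Bk\ \text{ for all }k\ge1\}=\exp\Big(-\sum_{k\ge1}\frac1k\,\mathbb P\{\chi_k^2>Bk\}\Big).\tag{1}$$

The series diverges for $B\le1$ and converges geometrically for $B>1$. Hence $p$ vanishes on $(0,1]$ and increases continuously and strictly from 0 to 1 on $[1,\infty)$. For $\beta\in(0,1)$, let $B_\beta>1$ solve $p(B_\beta)=1-\beta$.

### 2.3 Moreau envelopes

Let $\omega:\mathbb R^q\to\mathbb R\cup\{+\infty\}$ be proper, closed and convex. Put

$$\psi(z)\doteq\min_\vartheta\big\{\tfrac12\|z-\vartheta\|^2+\omega(\vartheta)\big\},\tag{2}$$

and let $\hat\theta(z)$ be the unique minimizer. Then $\psi$ is convex and $\nabla\psi(z)=z-\hat\theta(z)$. Both $\hat\theta$ and $\nabla\psi$ are 1-Lipschitz (Moreau, 1965). Consequently (Nesterov, 2004, Theorem 2.1.5),

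$$\tfrac12\|\nabla\psi(z')-\nabla\psi(z)\|^2\le\psi(z')-\psi(z)-\nabla\psi(z)^\top(z'-z)\le\tfrac12\|z'-z\|^2.\tag{3}$$

The function $\Psi(\theta)\doteq\mathbb E\psi(\theta+\xi)$ is smooth and convex. Its gradient is minus the bias of $\hat\theta$:

$$b(\theta)\doteq\nabla\Psi(\theta)=\theta-\mathbb E\hat\theta(\theta+\xi).$$

## 3 Problem setup

### 3.1 A linear measurement model

We take the model of CNT with Gaussian output noise and no input perturbation:

$$y=\tilde y+\delta_y,\qquad\tilde y=\sum_{i\ge1}u_ih(i),\qquad\delta_y\sim\mathcal N(0,\sigma^2I_N).$$

Here $u_i=[u(2-i)\ \cdots\ u(N+1-i)]^\top$. The input is known and is treated as deterministic. The first $q=q(N)$ coefficients are estimated, and $U=[u_1\cdots u_q]$.

Fix $\sigma>0$, $L>0$, $\rho\in(0,1)$ and a nominal input variance $\nu^2>0$. For $0<L'\le L$, let

$$\mathcal H(L')\doteq\{h:\ |h(i)|\le L'\rho^{i-1}\text{ for all }i\},\qquad\eta\doteq\frac{\sigma}{\nu\sqrt N}.$$

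The *leading order* $n_l(L')$ is the largest $i\ge1$ with $L'\rho^{i-1}\ge\eta$, or 0 if there is none. We abbreviate

$$\ell\doteq n_l(L)\sim\frac{\log N}{2\log(1/\rho)}.$$

The risk of an estimate $\hat x\in\mathbb R^q$ is its normalized worst-case output error,

$$R_N\doteq\sup_{h\in\mathcal H(L)}\sigma^{-2}\,\mathbb E_h\|U\hat x-\tilde y\|^2.$$

### 3.2 Convex identification criteria

A *convex criterion* returns

$$\hat x=\arg\min_x\ \frac1{2\sigma^2}\|y-Ux\|^2+\Omega(x),\tag{4}$$

where $\Omega$ is proper, closed and convex. The penalty may depend on $N$, on the input and on $\sigma,L,\rho$, but not on $y$. It need not be symmetric or homogeneous, and it may include convex constraints.

The weighted Elastic Net has

$$\Omega(x)=\frac\alpha2\|x/\eta\|^2+\sum_{i=1}^q\lambda_i|x_i/\eta|,\qquad\alpha,\lambda_i\ge0.\tag{5}$$

In terms of the tuning parameters of CNT, $\alpha=\sigma_u^2/\nu^2$ and $\lambda_i=\frac{\gamma w_i}{2\sigma}\big(\frac{\|u_i\|^2}{N\nu^2}+\alpha\big)^{1/2}$.

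#### 3.2.1 Normalizing the variables

Suppose that $U$ has full column rank. Write $U=QC$, where $Q^\top Q=I_q$ and $C$ is upper triangular. Set

$$\theta\doteq Q^\top\tilde y/\sigma,\qquad z\doteq Q^\top y/\sigma=\theta+\xi,\qquad\hat\theta\doteq C\hat x/\sigma.$$

Then (4) becomes (2), with $\omega(\vartheta)=\Omega(\sigma C^{-1}\vartheta)$. Since $C$ is triangular, $\operatorname{ord}(\hat\theta)=\operatorname{ord}(\hat x)$.

Let $\sigma\tau_n$ be the distance from $\tilde y$ to the span of $u_1,\dots,u_n$. Then

$$\sigma^{-2}\|U\hat x-\tilde y\|^2=\|\hat\theta-\theta\|^2+\tau_q^2,\qquad\tau_n^2=\|\theta_{>n}\|^2+\tau_q^2.\tag{6}$$

#### 3.2.2 Nested penalties

Let $\mathcal O\subseteq\{0,\dots,q\}$ contain 0 and $q$. Let $c$ be strictly increasing on $\mathcal O$, with $c(0)=0$. Define

$$\Omega_c(x)\doteq\frac1\sigma\min\Big\{\sum_{n\in\mathcal O}\sqrt{c(n)}\,\|Ux^{(n)}\|:\ \sum_{n\in\mathcal O}x^{(n)}=x,\ \operatorname{ord}(x^{(n)})\le n\Big\}.\tag{7}$$

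In the normalized variables, this is the latent group norm on the groups $\{1,\dots,n\}$, $n\in\mathcal O$.

## 4 The price of leading response recovery

We first define three recovery properties and show that general estimators obtain them at no first-order cost (Proposition 1). We then find their price for convex criteria (Theorems 1–3) and for the Elastic Net (Theorem 4).

### 4.1 Preliminary results, assumptions and definitions

**Assumption 1** (*excitation*). There is $M\ge1$ such that, for all large $N$:

1. $\ell\le q\le N$, and $U$ has full column rank;
2. $\|u_i\|\le M\nu\sqrt{\max(N,i)}$ for all $i\ge1$;
3. $\|Ux\|\ge M^{-1}\nu\sqrt N\|x\|$ whenever $\operatorname{ord}(x)\le\ell$.

**Assumption 2** (*nearly white input*). $\kappa_N\doteq\|U^\top U/(N\nu^2)-I\|=o(1/\log N)$.

Assumption 1 allows colored inputs and is in force throughout. Assumption 2 is used only in Theorem 4.

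For the i.i.d. inputs of CNT and $\ell\le q\le N^{1/3}$, both assumptions hold on events of probability tending to one. Indeed, each entry of $U^\top U/(N\nu^2)-I$ has mean square $O(1/N)$, so $\mathbb E\kappa_N^2=O(N^{-1/3})$. Item 2 follows from the strong law of large numbers. Our results then apply conditionally on the input.

**Definition 1.** A sequence of estimators has, with confidence $1-\beta$:

- **(P)** *pointwise FIR recovery*, if for every fixed FIR $h\in\mathcal H(L)$
$$\liminf_N\ \mathbb P_h\{\operatorname{ord}(\hat x)\le\operatorname{ord}(h)\}\ge1-\beta;$$
- **(U)** *uniform FIR recovery*, if
$$\liminf_N\ \inf_{h\in\mathcal H(L)}\mathbb P_h\{\operatorname{ord}(\hat x)\le\operatorname{ord}(h)\}\ge1-\beta;$$
- **(L)** *leading support recovery*, if
$$\liminf_N\ \inf_{0<L'\le L}\ \inf_{h\in\mathcal H(L')}\mathbb P_h\{\operatorname{ord}(\hat x)\le n_l(L')\}\ge1-\beta.$$

The *prices* $\Pi_{\rm P}(\beta)$, $\Pi_{\rm U}(\beta)$ and $\Pi_{\rm L}(\beta)$ are the infima of $\limsup_NR_N/\ell$ over sequences of convex criteria with the respective property.

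Each property implies

$$\liminf_N\ \mathbb P_{h=0}\{\hat x=0\}>0.\tag{8}$$

For (L), this follows by taking $L'<\eta$.

**Remark 1.** Property (P) is the one considered in Corollary 2 of CNT, and (U) is its uniform version. Property (L) is the uniform version of their Corollary 1, whose tuning rule with unit weights uses $\rho$ but not the amplitude. Uniformity gives (L) its content, since truncation at order $\ell-\lceil\log\ell\rceil$ eventually works for every fixed $L'$. We let $q$ grow because, for fixed $q$, the leading support eventually contains every index.

Set

$$c_1\doteq M\sum_{j\ge0}\rho^j\sqrt{j+2},\qquad m\doteq\ell-\Big\lceil\frac{\log(2M\ell^2)}{\log(1/\rho)}\Big\rceil\sim\ell.$$

From now on, $N$ is large enough that $m\ge1$.

**Lemma 1.** (a) If $h\in\mathcal H(L')$ and $0\le n\le q$, then
$$\tau_n\le\sigma^{-1}\Big\|\sum_{i>n}u_ih(i)\Big\|\le c_1\rho^{\,n-n_l(L')}.$$

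(b) Every $\theta$ with $\operatorname{ord}(\theta)\le\ell$ is generated by an FIR system $h$ of the same order, with $|h(i)|\le M\eta\|\theta_{>i-1}\|$. If $\operatorname{ord}(\theta)\le m$ and $\|\theta\|\le2\ell^2$, then $h\in\mathcal H(L)$.

The next lemma converts growth of $\Psi$ into risk.

**Lemma 2.** Consider a convex criterion. Suppose that $\operatorname{ord}(\theta^*)\le m$, $0<\|\theta^*\|\le\ell^2$ and $\Psi(\theta^*)-\Psi(0)\ge S\|\theta^*\|$, with $S\ge0$. Then
$$R_N\ge\frac{m+S^2-\sqrt\ell}{1+9/\sqrt\ell}.$$

The following lemma supplies that growth. Its bounds depend neither on the dimension nor on the penalty. Write
$$\Delta(\theta,d)\doteq\max\{\Psi(\theta+d),\Psi(\theta-d)\}-\Psi(\theta).$$

**Lemma 3.** (a) Suppose that $\psi(\theta+d+\xi)-\psi(\theta+\xi)\ge a>0$ with probability at least $\delta>0$. Then
$$\Delta(\theta,d)\ge a-2\sqrt{a/\delta}.$$

(b) Let $\theta_i=0$, $\zeta\ge0$, $t\ge\zeta+1$ and $\epsilon\in(0,1)$. If $\mathbb P\{\hat\theta_i(\theta+\xi)\ne0\}\le\epsilon\bar\Phi(\zeta)$, then
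$$\Delta(\theta,te_i)\ge(1-\epsilon)\,\zeta\,(t-\zeta-1).$$

Finally, the penalty (7) selects exactly the same order as an information criterion.

**Lemma 4.** Let $\hat x$ solve (4) with $\Omega=\Omega_c$. Let $\hat n$ be the smallest minimizer over $n\in\mathcal O$ of
$$\sigma^{-2}\min_{\operatorname{ord}(x)\le n}\|y-Ux\|^2+c(n).$$
Then $\operatorname{ord}(\hat x)=\hat n$ almost surely. For every $n\in\mathcal O$,

$$\sigma^{-2}\,\mathbb E\|U\hat x-\tilde y\|^2\le\tau_n^2+c(n)+n+2\,\mathbb E(\hat n-n)_+,\tag{9}$$

and for every $n'>n$ in $\mathcal O$,

$$\hat n=n'\ \Longrightarrow\ \|\xi_{(n,n']}\|>\sqrt{c(n')-c(n)}-\tau_n.\tag{10}$$

Lemmas 1–4 are proved in Appendices A.1–A.4.

### 4.2 Main results

We begin with the benchmark.

**Proposition 1.** Under Assumption 1, every estimator has $R_N\ge(1-o(1))\ell$. Some estimator has $R_N\le(1+o(1))\ell$ and satisfies (P), (U) and (L) for every $\beta\in(0,1)$.

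The proof is in Appendix A.5. Any price above 1 is therefore due to the form (4) of the estimator.

**Theorem 1** (*uniform FIR recovery*). Under Assumption 1, for every $\beta\in(0,1)$,
$$\Pi_{\rm U}(\beta)=1+B_\beta.$$
The infimum is attained by (7) with $\mathcal O=\{0,\dots,q\}$ and $c(n)=B_\beta n$. This estimate satisfies $R_N\le(1+B_\beta)\ell+O(1)$. It also satisfies $\mathbb P_h\{\operatorname{ord}(\hat x)\le\operatorname{ord}(h)\}\ge1-\beta$ for every FIR system and every $N$ at which $U$ has full column rank.

The proof is in Appendix A.6. In the price, the term 1 comes from variance and the term $B_\beta$ from squared bias. The optimal penalty uses neither $L$ nor $\rho$, although the lower bound allows both to be known.

Since $B_\beta\downarrow1$ as $\beta\uparrow1$, even a very low confidence doubles the risk. This doubling persists when uniformity is dropped.

**Theorem 2** (*pointwise FIR recovery*). Under Assumption 1, every sequence of convex criteria satisfying (8) has $R_N\ge(2-o(1))\ell$. Moreover, $\Pi_{\rm P}(\beta)=2$ for every $\beta\in(0,1)$.

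The proof is in Appendix A.7.

**Theorem 3** (*leading support recovery*). Under Assumption 1, $\Pi_{\rm L}(\beta)\ge2$ for every $\beta\in(0,1)$. As $\beta\to0$,
$$\Pi_{\rm L}(\beta)=(4+o(1))\,\log(1/\rho)\,\frac{\log(1/\beta)}{\log\log(1/\beta)}.$$

The proof is in Appendix A.8. The denominator has a simple origin. Confidence $1-\beta$ calls for a threshold $\zeta\approx\sqrt{2\log(1/\beta)}$. The envelope takes about $\log\zeta/\log(1/\rho)$ samples to fall from $\zeta\eta$ to $\eta$. A squared bias of $\zeta^2$ must be paid once for each block of that length.

We now turn to the choice of weights in the Elastic Net.

**Theorem 4** (*Elastic Net*). Let Assumptions 1 and 2 hold, and consider penalties (5) whose parameters do not depend on $y$.

(a) If (8) holds, then $R_N\ge(2-o(1))\,\ell\log\ell$. If in addition $\max_i\lambda_i/\min_i\lambda_i\to1$, as is the case for unit weights, then $R_N\ge(2-o(1))\,\ell\log q$.

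(b) For every $\beta\in(0,1)$ and $\delta>0$ there is $\lambda_0$ with the following property. Suppose that $\alpha=0$, $\max_i\lambda_i^2=O(\log N)$ and
$$\lambda_i\ge\lambda_0+\sqrt{(2+\delta)\log i}\quad\text{for all }i.$$
Then (P), (U) and (L) hold with confidence $1-\beta$, and $R_N\le(1+o(1))\sum_{i\le\ell}\lambda_i^2$.

The proof is in Appendix A.9. Since $\delta$ is arbitrary, both constants in (a) are sharp. Unit weights cost the factor $2\log q$ familiar from soft thresholding (Donoho and Johnstone, 1994). Weights growing like $\sqrt{\log i}$ reduce it to $2\log\ell\sim2\log\log N$, and no choice of weights or ridge term does better.

**Remark 2.** Under Assumption 2, for fixed $\gamma$ and $\sigma_u$ the thresholds $\lambda_i$ are bounded. By (12) below, $\mathbb P_{h=0}\{\hat x=0\}$ then stays away from 1, in line with Knight and Fu (2000). Corollary 2 of CNT therefore needs $\gamma$ to depend on $\beta$.

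## 5 Identification procedure

Given $\sigma$ and $\beta$, the estimate of Theorem 1 can be computed without an iterative solver.

- Solve $p(B)=1-\beta$.
- Factor $U=QC$ and form $z=Q^\top y/\sigma$.
- Compute the least concave majorant of $n\mapsto\|z_{\le n}\|^2$ on $\{0,\dots,q\}$. Let $d_i$ be its slope on $[i-1,i]$.
- Set $\hat\theta_i=z_i\big(1-\sqrt{B/d_i}\big)_+$ and $\hat x=\sigma C^{-1}\hat\theta$.

This is a form of the closed-form proximal map of Yan and Bien (2017). It can be checked by putting $1+\Lambda_i=\max(1,\sqrt{d_i/B})$ in the optimality conditions of Appendix A.4.

## 6 Numerical example

Evaluating (1) gives the tradeoff of Theorem 1.

| Risk divided by minimax risk | 2 | 3 | 4 | 5 | 6 | 8 |
|---|---|---|---|---|---|---|
| Largest confidence in (U) | 0 | 0.712 | 0.881 | 0.943 | 0.971 | 0.991 |

The entry 0.712 is the classical limiting probability that AIC does not overfit. A convex criterion can thus be as reliable as AIC at three times the minimax risk, and at no smaller multiple. These values are limits as $\ell\to\infty$. Since $\ell$ grows only logarithmically, we do not claim that the lower bounds are numerically accurate at moderate $N$.

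## 7 Conclusions

Under Gaussian noise, the method of CNT can be improved in two stages, each with a sharp limit. For nearly white inputs, optimal weights lower its price from $2\log q$ to $2\log\log N$. Nested group norms lower the price to a constant. This constant is at least 2 for every convex penalty, and under (U) or (L) it diverges as the confidence tends to one. To go further one must leave the class (4), for instance by selecting the order first and fitting afterwards.

The lower bounds for convex criteria do not cover penalties tuned on the output. The exact value of $\Pi_{\rm L}(\beta)$ at fixed $\beta$ remains open, as do the sharp constants in the presence of input noise.

## A Appendix

### A.1 Proof of Lemma 1

(a) Let $n'=n_l(L')$, so that $L'\rho^{n'}<\eta$. For $j\ge0$,
$$|h(n+1+j)|\le\eta\rho^{\,n+j-n'},\qquad\|u_{n+1+j}\|\le M\nu\sqrt{N(j+2)}.$$
Multiply, sum over $j$, and use $\eta\nu\sqrt N=\sigma$.

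(b) Take $h=\sigma C^{-1}\theta$, extended by zeros. Since $C^{-1}$ is upper triangular, $h(i)$ is the $i$-th entry of $x=\sigma C^{-1}\theta_{>i-1}$. We have $\operatorname{ord}(x)\le\ell$ and $\|Ux\|=\sigma\|\theta_{>i-1}\|$. Assumption 1 gives $\|x\|\le M\eta\|\theta_{>i-1}\|$.

The last claim follows from
$$2M\ell^2\eta\le\rho^{\,m-\ell}\eta\le L\rho^{\,m-1}.\tag{11}$$
∎

### A.2 Proof of Lemma 2

Write $R=R_N$, which we may assume finite. By Lemma 1(b) and (6), every $\theta$ with $\operatorname{ord}(\theta)\le m$ and $\|\theta\|\le2\ell^2$ satisfies
$$\|b(\theta)\|^2+\sum_{i\le m}\operatorname{var}\hat\theta_i\le R.$$

By convexity, $(\Psi(t\theta^*)-\Psi(0))/t$ is nondecreasing in $t>0$. We may therefore assume that $\|\theta^*\|=\ell^2$. Let $\mathcal Q$ be the cube $\theta^*+[-\ell,\ell]^m$ in the first $m$ coordinates. Its points lie within $\ell^{3/2}$ of $\theta^*$, so the bound above holds on $\mathcal Q$.

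*Bias.* For $\theta\in\mathcal Q$, convexity gives
$$\ell^2\|b(\theta)\|+\ell^{3/2}\sqrt R\ \ge\ b(\theta)^\top\theta\ \ge\ \Psi(\theta)-\Psi(0)\ \ge\ S\ell^2-\ell^{3/2}\sqrt R.$$
Thus $S\le\|b(\theta)\|+2\sqrt{R/\ell}$. Squaring, and using $\|b(\theta)\|\le\sqrt R$, we obtain $\|b(\theta)\|^2\ge S^2-8R/\sqrt\ell$.

*Variance.* We integrate the information inequality, an idea that goes back to Hodges and Lehmann (1951). Differentiating the Gaussian density shows that $\operatorname{cov}(\hat\theta_i,\xi_i)=1-\partial_ib_i$. Since $\operatorname{var}(\hat\theta_i-\xi_i)\ge0$, it follows that $\operatorname{var}\hat\theta_i\ge1-2\partial_ib_i$.

Because $|b_i|\le\sqrt R$ on $\mathcal Q$, the average of $\partial_ib_i$ over $\mathcal Q$ is at most $\sqrt R/\ell$. The average of $\sum_{i\le m}\operatorname{var}\hat\theta_i$ is therefore at least
$$m-2\sqrt R\ge m-\sqrt\ell-R/\sqrt\ell.$$

Adding the two estimates gives $R\ge m+S^2-\sqrt\ell-9R/\sqrt\ell$. ∎

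### A.3 Proof of Lemma 3

(a) Write $\Delta=\Delta(\theta,d)$. We may assume that $\Delta<a$. Let $F(\xi)=\psi(\theta+d+\xi)-\psi(\theta+\xi)$. Then $\mathbb EF\le\Delta$, and by convexity
$$-b(\theta)^\top d\le\Psi(\theta-d)-\Psi(\theta)\le\Delta.$$
Poincaré's inequality and the first inequality in (3) give
$$\operatorname{var}F\le\mathbb E\|\nabla\psi(\theta+d+\xi)-\nabla\psi(\theta+\xi)\|^2\le2\big(\mathbb EF-b(\theta)^\top d\big)\le4a.$$
On the other hand, $F-\mathbb EF\ge a-\Delta$ with probability at least $\delta$. Hence $\delta(a-\Delta)^2\le4a$.

(b) Let $\xi'=\xi-\xi_ie_i$ and $f(s)=\psi(\theta+\xi'+se_i)$. The derivative
$$f'(s)=s-\hat\theta_i(\theta+\xi'+se_i)$$
is nondecreasing and 1-Lipschitz. So $\hat\theta_i$ is nondecreasing in $s$, and its zero set is an interval $I$, possibly empty. This interval depends only on $\xi'$. We have $f''\ge0$ almost everywhere, and $f''=1$ in the interior of $I$.

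Fix $s$ with $|s|\le\zeta$. If $s\notin I$, then $I$ lies on one side of $s$, so $\mathbb P\{\xi_i\notin I\mid\xi'\}\ge\bar\Phi(\zeta)$. The hypothesis therefore implies that $\mathbb P\{s\in I\}\ge1-\epsilon$.

Now take expectations in
$$f(\xi_i+t)+f(\xi_i-t)-2f(\xi_i)=\int f''(s)\,(t-|s-\xi_i|)_+\,ds.$$
Since $\xi_i$ is independent of $\xi'$ and $\mathbb E|\xi_i|\le1$, we obtain
$$2\Delta(\theta,te_i)\ge\int_{-\zeta}^{\zeta}\mathbb P\{s\in I\}\,(t-\zeta-1)\,ds\ge2(1-\epsilon)\zeta(t-\zeta-1).$$
∎

### A.4 Proof of Lemma 4

In the normalized variables, the information criterion equals $\|z_{>n}\|^2+c(n)$ up to a term independent of $n$. The penalty is a norm whose dual unit ball is
$$K=\{g:\ \|g_{\le n}\|^2\le c(n)\text{ for all }n\in\mathcal O\}.$$
Hence $g=z-\hat\theta$ is the projection of $z$ onto $K$.

The origin strictly satisfies the constraints with $n\ge1$. There are thus Lagrange multipliers $\mu_n\ge0$, $n\in\mathcal O\setminus\{0\}$, such that
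$$z_i=(1+\Lambda_i)g_i,\qquad\Lambda_i=\sum_{n\ge i}\mu_n,\qquad\mu_n\big(\|g_{\le n}\|^2-c(n)\big)=0.$$

Let $n^*$ be the largest $n$ with $\mu_n>0$, or 0 if there is none. Since $\hat\theta_i=\Lambda_ig_i$ and all $z_i$ are nonzero almost surely, $\operatorname{ord}(\hat\theta)=n^*$. Also $\|g_{\le n^*}\|^2=c(n^*)$. For $n\in\mathcal O$, it follows that
$$\|z_{(n^*,n]}\|^2=\|g_{(n^*,n]}\|^2\le c(n)-c(n^*)\quad\text{if }n>n^*,$$
$$\|z_{(n,n^*]}\|^2>\|g_{(n,n^*]}\|^2\ge c(n^*)-c(n)>0\quad\text{if }n<n^*.$$
Thus $n^*=\hat n$, and $\|g\|^2=\min_{n\in\mathcal O}\{\|z_{>n}\|^2+c(n)\}$.

Almost everywhere, $\partial_i\hat\theta_i\le1$, and $\partial_i\hat\theta_i=0$ on $\{\hat\theta_i=0\}$. Hence $\operatorname{div}\hat\theta\le\hat n$. Stein's formula gives
$$\mathbb E\|\hat\theta-\theta\|^2\le\|\theta_{>n}\|^2+(q-n)+c(n)+2\,\mathbb E\hat n-q.$$
Together with (6), this proves (9).

Finally, $\hat n=n'>n$ implies $\|z_{(n,n']}\|^2>c(n')-c(n)$. Since $\|\theta_{>n}\|\le\tau_n$, (10) follows. ∎

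### A.5 Proof of Proposition 1

*Lower bound.* By Lemma 1(b), the cube $[-\ell,\ell]^m$ of values of $\theta$ is generated by FIR systems in $\mathcal H(L)$. The statistic $z_{\le m}$ is sufficient for this family. Give the coordinates independent priors with density $\ell^{-1}\cos^2(\pi s/(2\ell))$, whose Fisher information is $\pi^2/\ell^2$.

The van Trees inequality (Gill and Levit, 1995) bounds the Bayes risk below by the inverse of the sum of the model and prior informations. Each coordinate therefore contributes at least $(1+\pi^2/\ell^2)^{-1}$.

*Upper bound.* For $0\le n\le\ell$, let
$$T_n=\sum_{n<i\le\ell}(z_i^2-1),\qquad D_n=\|\theta_{(n,\ell]}\|^2.$$
Let $\check n$ be the smallest $n$ with $T_n\le\ell^{2/3}$. Use least squares of order $\check n$, that is, $\hat\theta=z_{\le\check n}$.

If $h\in\mathcal H(L')$ and $n=n_l(L')$, or if $n=\operatorname{ord}(h)\le\ell$, then $D_n\le c_1^2$. The variable $T_n$ has mean $D_n$ and variance at most $2\ell+4D_n$. Hence $\mathbb P\{\check n>n\}=O(\ell^{-1/3})$, uniformly. Since always $\check n\le\ell$, this proves (P), (U) and (L).

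The loss is at most $\|\xi_{\le\ell}\|^2+D_{\check n}+c_1^2$. Put
$$X=\max_{n:D_n>0}\frac{|\theta_{(n,\ell]}^\top\xi|}{\sqrt{D_n}},\qquad Y=\max_n\Big|\sum_{n<i\le\ell}(\xi_i^2-1)\Big|,$$
with $X=0$ if all $D_n$ vanish. A union bound gives $\mathbb EX^2=O(\log\ell)$, and Doob's inequality gives $\mathbb EY=O(\sqrt\ell)$. Moreover,
$$\ell^{2/3}\ge T_{\check n}\ge D_{\check n}-2X\sqrt{D_{\check n}}-Y\ge\tfrac12D_{\check n}-2X^2-Y.$$
Thus $\mathbb ED_{\check n}=O(\ell^{2/3})$, and $R_N\le\ell+O(\ell^{2/3})$. ∎

### A.6 Proof of Theorem 1

#### A.6.1 Lower bound

Fix $0<B<B_\beta$. By (1), the event that $\chi_k^2>Bk$ for some $k$ has probability greater than $\beta$. This event is the union of the half-spaces
$$\Big\{\sum_{i=1}^kv_i\xi_i>\sqrt B\,k\Big\},$$
where $k\ge1$ and $v$ runs over a countable dense subset of $\{v\in\mathbb R^k:\|v\|^2=k\}$. Hence finitely many of them, say $J$, have a union of probability at least $\beta+2\delta$, for some $\delta>0$. Let $\bar k$ be the largest $k$ among them. The numbers $J$, $\delta$ and $\bar k$ depend only on $B$ and $\beta$.

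Take a sequence of convex criteria satisfying (U). For large $N$, the failure probability is at most $\beta+\delta$ for every $h\in\mathcal H(L)$. Starting from $(0,0)$, we construct pairs $(n,\theta)$ with
$$\operatorname{ord}(\theta)\le n,\qquad\|\theta\|^2=\ell^2n.$$

Suppose that $n+\bar k\le m$. By Lemma 1(b), the event $G=\{\operatorname{ord}(\hat\theta(\theta+\xi))\le n\}$ has probability at least $1-\beta-\delta$. Shift the $J$ half-spaces by $n$ coordinates. One of them meets $G$ in an event of probability at least $\delta/J$. Let $v$ be its vector, placed in positions $n+1,\dots,n+k$.

On $G$, the entries of $\nabla\psi(\theta+\xi)=\theta+\xi-\hat\theta$ beyond position $n$ equal those of $\xi$. By convexity, with probability at least $\delta/J$,
$$\psi(\theta+\ell v+\xi)-\psi(\theta+\xi)\ge\ell\,v^\top\xi\ge\ell\sqrt B\,k.$$
Lemma 3(a) provides a sign for which
$$\Psi(\theta\pm\ell v)-\Psi(\theta)\ge(1-c_2\ell^{-1/2})\,\ell\sqrt B\,k,\qquad c_2\doteq2(J/\delta)^{1/2}B^{-1/4}.$$
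Replace $(n,\theta)$ by $(n+k,\theta\pm\ell v)$ with this sign, and repeat.

The construction stops at a pair $(n,\theta^*)$ with $m-\bar k<n\le m$. Summing the increments gives
$$\Psi(\theta^*)-\Psi(0)\ge(1-c_2\ell^{-1/2})\sqrt{Bn}\,\|\theta^*\|.$$
Since $\|\theta^*\|\le\ell^{3/2}$ and $n\sim\ell$, Lemma 2 yields $\liminf_NR_N/\ell\ge1+B$. Finally let $B\uparrow B_\beta$.

#### A.6.2 Upper bound

Let $\mathcal O=\{0,\dots,q\}$, and suppose that all increments of $c$ are at least a fixed $B>1$. By Lemma 1(a), $\tau_\ell\le c_1$. So (10) gives
$$\mathbb P\{\hat n=\ell+k\}\le\exp\Big(-\tfrac12\big((\sqrt B-1)\sqrt k-c_1\big)_+^2\Big).$$
Hence $\mathbb E(\hat n-\ell)_+=O(1)$, uniformly over $\mathcal H(L)$. By (9),
$$R_N\le c(\ell)+\ell+O(1).$$

Now take $c(n)=B_\beta n$. If $n=\operatorname{ord}(h)\le q$, then $\tau_n=0$. By (10) and (1), $\mathbb P\{\hat n\le n\}\ge p(B_\beta)=1-\beta$. If $\operatorname{ord}(h)>q$, there is nothing to prove. ∎

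### A.7 Proof of Theorem 2

*Lower bound.* Let $G=\{z:\hat\theta(z)=0\}$. By (8), $\mathbb P\{\xi\in G\}\ge p_0>0$ for large $N$. For $\operatorname{ord}(v)\le m$, put $\phi(v)=\mathbb P\{v+\xi_{>m}\in G\}$. Then $\phi(\xi_{\le m})\ge p_0/2$ with probability at least $p_0/2$. By Chebyshev's inequality, for large $N$ we can therefore choose $v$ with
$$\phi(v)\ge p_0/2,\qquad\big|\|v\|^2-m\big|\le m^{2/3}.$$

Let $\xi'=v+\xi_{>m}$. The events $\{\xi'\in G\}$ and $\{\|\xi_{\le m}\|^2\le2m\}$ are independent, so both occur with probability at least $p_0/4$. When they do, $\nabla\psi(\xi')=\xi'$, and (3) gives
$$\psi(\ell v+\xi)\ge\psi(\xi')+\xi'^\top(\ell v+\xi-\xi'),$$
$$\psi(\xi)\le\psi(\xi')+\xi'^\top(\xi-\xi')+\tfrac12\|\xi_{\le m}-v\|^2.$$
Subtracting, we find $\psi(\ell v+\xi)-\psi(\xi)\ge(\ell-1)\|v\|^2-2m$.

Lemma 3(a) gives $\Delta(0,\ell v)\ge(1-o(1))\ell\|v\|^2$. Lemma 2 then applies to one of $\pm\ell v$, with $S^2=(1-o(1))m$. Hence $R_N\ge(2-o(1))\ell$.

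*Upper bound.* Fix $\epsilon>0$. Use (7) with $\mathcal O=\{0,\dots,q\}$ and
$$c(n)=(1+\epsilon)n+\ell^{1/3}\min(n,\ell^{1/3}).$$
By A.6.2, $R_N\le(2+\epsilon+o(1))\ell$. For a fixed FIR system of order $n$, (10) gives
$$\mathbb P\{\hat n>n\}\le\sum_{k\ge1}\mathbb P\{\chi_k^2>c(n+k)-c(n)\}.$$
Each term tends to zero and is bounded by $\mathbb P\{\chi_k^2>(1+\epsilon)k\}$, which is summable. So (P) holds for every $\beta$. Since $\epsilon$ is arbitrary, $\Pi_{\rm P}(\beta)\le2$. ∎

### A.8 Proof of Theorem 3

The bound $\Pi_{\rm L}(\beta)\ge2$ follows from (8) and Theorem 2. For the asymptotic formula, fix $\epsilon\in(0,1)$.

#### A.8.1 Lower bound

Let $\beta$ be small enough that $\epsilon\bar\Phi(\zeta)=2\beta$ has a solution $\zeta\ge1$. Put
$$t=\frac{2\zeta}\epsilon,\qquad k=1+\Big\lceil\frac{\log(c_1t)}{\log(1/\rho)}\Big\rceil.$$
Take a sequence of convex criteria satisfying (L). For large $N$, all failure probabilities in (L) are at most $2\beta$.

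Consider $\theta=t\sum_{r=1}^j\pm e_{rk}$, where $j\ge0$, $n=jk$ and $n+k\le m$. Set $n'=n+k-1$ and $L'=\eta\rho^{1-n'}$. Then $n_l(L')=n'$ and $L'\le L$. By Lemma 1(b), the FIR system generating $\theta$ satisfies, for $i\le n$,
$$|h(i)|\le M\eta t\sqrt{n-i+1}\le c_1t\,\eta\rho^{\,i-n}\le\eta\rho^{\,i-n'}=L'\rho^{\,i-1}.$$
So $h\in\mathcal H(L')$, and $\mathbb P\{\hat\theta_{n+k}\ne0\}\le2\beta$. By Lemma 3(b),
$$\Delta(\theta,te_{n+k})\ge(1-\epsilon)^2\zeta t.$$

Start from $\theta=0$ and choose the better sign at each of $J=\lfloor m/k\rfloor$ steps. The final vector satisfies $\|\theta^*\|=t\sqrt J$ and
$$\Psi(\theta^*)-\Psi(0)\ge(1-\epsilon)^2\zeta\sqrt J\,\|\theta^*\|.$$
Lemma 2 gives $\Pi_{\rm L}(\beta)\ge1+(1-\epsilon)^4\zeta^2/k$. As $\beta\to0$,
$$\zeta^2\sim2\log(1/\beta),\qquad k\sim\frac{\log\log(1/\beta)}{2\log(1/\rho)}.$$
Since $\epsilon$ is arbitrary, the lower bound follows.

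#### A.8.2 Upper bound

Now put
$$\zeta=\sqrt{2\log(1+1/\beta)},\qquad k=\Big\lfloor\frac{(1-\epsilon)\log\zeta}{\log(1/\rho)}\Big\rfloor,\qquad\lambda=\zeta+\sqrt k+c_1\rho^{-k},$$
with $\beta$ small enough that $k\ge1$. Let $\mathcal O$ consist of $q$ and the multiples of $k$ in $[0,q]$. Use (7) with $c(n)=\lambda^2\lceil n/k\rceil$.

For $h\in\mathcal H(L')$, take $n=k\lfloor n_l(L')/k\rfloor$. By Lemma 1(a), $\tau_n\le c_1\rho^{-k}$. By (10), the probability that $\hat n$ is the $j$-th element of $\mathcal O$ after $n$ is at most
$$\mathbb P\{\chi_{jk}>\lambda\sqrt j-c_1\rho^{-k}\}\le\mathbb P\{\chi_{jk}>\sqrt{jk}+\zeta\sqrt j\}\le e^{-j\zeta^2/2}.$$
These bounds sum to $\beta$ over $j\ge1$, so (L) holds. They also give $\mathbb E(\hat n-n)_+=O(1)$ as $N\to\infty$.

Taking $L'=L$ and applying (9), we get $R_N\le(1+\lambda^2/k)\ell+O(1)$. As $\beta\to0$, we have $\rho^{-k}\le\zeta^{1-\epsilon}$, and so $\lambda\sim\zeta$. Therefore
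$$\frac{\lambda^2}k\sim\frac{4\log(1/\rho)}{1-\epsilon}\cdot\frac{\log(1/\beta)}{\log\log(1/\beta)}.$$
Since $\epsilon$ is arbitrary, the proof is complete. ∎

### A.9 Proof of Theorem 4

Set $A=U/(\nu\sqrt N)$, $\Gamma=A^\top A$, $s=\hat x/\eta$ and $\bar h=[h(1)\cdots h(q)]^\top/\eta$. Also set
$$Z=A^\top\delta_y/\sigma\sim\mathcal N(0,\Gamma),\qquad r=\sigma^{-1}A^\top\sum_{i>q}u_ih(i).$$
By Lemma 1(a), $\|r\|\le2c_1$ for large $N$. The optimality condition for (4)–(5) is
$$[\Gamma(\bar h-s)+Z+r]_i-\alpha s_i\in\lambda_i\,\partial|s_i|\qquad\text{for all }i.$$

#### A.9.1 Part (a)

For $h=0$, we have $\hat x=0$ exactly when $|Z_i|\le\lambda_i$ for all $i$. Since $\Gamma\succeq(1-\kappa_N)I$, Anderson's inequality gives

$$\mathbb P_{h=0}\{\hat x=0\}\le\exp\Big(-2\sum_{i\le q}\bar\Phi\big(\lambda_i/\sqrt{1-\kappa_N}\big)\Big).\tag{12}$$

By (8), the sum is bounded. Let $\bar\lambda$ be the mean of $\lambda_1,\dots,\lambda_m$. Since $\bar\Phi$ is convex on $[0,\infty)$, we get $\bar\Phi(\bar\lambda/\sqrt{1-\kappa_N})=O(1/m)$. Hence $\bar\lambda^2\ge(2-o(1))\log\ell$.

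The bounded sum also gives $\max_i\lambda_i^2\ge(2-o(1))\log q$. If the thresholds are asymptotically equal, then $\bar\lambda^2\ge(2-o(1))\log q$.

Since $\log q=O(\ell)$, we may assume that $R_N\le\ell^3$. Let $v=e_1+\dots+e_m$, and take the FIR system with $\bar h=\ell^2v$. It belongs to $\mathcal H(L)$ by (11), and it has $r=0$.

For large $N$, $\mathbb E\|s-\bar h\|^2\le2\ell^3$. So, with probability $1-O(1/\ell)$, all of $s_1,\dots,s_m$ are positive and $v^\top Z\le m$. On this event, summing the first $m$ optimality conditions gives
$$(Av)^\top A(\bar h-s)\ge m(\bar\lambda-1).$$
Since $\|Av\|^2\le(1+\kappa_N)m$, the loss $\|A(\bar h-s)\|^2$ is at least $m(\bar\lambda-1)^2/(1+\kappa_N)$ on this event. Thus $R_N\ge(1-o(1))\ell\bar\lambda^2$.

#### A.9.2 Part (b)

Let $\mathcal S$ denote soft thresholding, $[\mathcal S(x)]_i=\operatorname{sign}(x_i)(|x_i|-\lambda_i)_+$. With $\alpha=0$, the optimality condition reads

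$$s=\mathcal S\big(\bar h+Z+r+(I-\Gamma)(s-\bar h)\big).\tag{13}$$

Since $\mathcal S$ is 1-Lipschitz,
$$(1-\kappa_N)\|s-\bar h\|\le\|\mathcal S(\bar h+Z)-\bar h\|+2c_1.$$
Moreover, $\operatorname{var}Z_i\le1+\kappa_N$. So, for large $N$, all $i$ and all $t\ge0$,

$$\mathbb P\big\{|Z_i|>\sqrt{(2+\delta)\log i}+t\big\}\le2\,i^{-1-\delta/4}e^{-t^2/4}.\tag{14}$$

Choose $t_0\ge0$ such that, at $t=t_0$, the right-hand sides sum over $i\ge1$ to at most $\beta$. Set $\lambda_0=t_0+2+2c_1$.

*Risk.* The modulus of the $i$-th entry of $\mathcal S(\bar h+Z)-\bar h$ is at most $\lambda_i+|Z_i|$. It is also at most $|\bar h_i|+(|Z_i|-\lambda_i)_+$. Use the first bound for $i\le\ell$ and the second for $i>\ell$.

We have $\sum_{i>\ell}\bar h_i^2\le(1-\rho^2)^{-1}$, and (14) gives $\sum_i\mathbb E(|Z_i|-\lambda_i)_+^2=O(1)$. Since $\ell=o\big(\sum_{i\le\ell}\lambda_i^2\big)$, Minkowski's inequality yields
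$$\mathbb E\|s-\bar h\|^2\le(1+o(1))\sum_{i\le\ell}\lambda_i^2=O(\log^2N),$$
uniformly over $\mathcal H(L)$. The risk bound follows from
$$\sigma^{-1}\|U\hat x-\tilde y\|\le\sqrt{1+\kappa_N}\,\|s-\bar h\|+c_1.$$

*Recovery.* By Assumption 2 and Markov's inequality, $\kappa_N\|s-\bar h\|\le1$ with probability $1-o(1)$, uniformly over $\mathcal H(L)$. By (14), with probability at least $1-\beta$, we have $|Z_i|\le\lambda_i-2-2c_1$ for all $i$.

When both events occur, (13) gives $s_i=0$ for every $i$ with $|\bar h_i|\le1$. This includes all $i>\operatorname{ord}(h)$, and all $i>n_l(L')$ when $h\in\mathcal H(L')$. Properties (P), (U) and (L) follow. ∎

## References

- H. Akaike. A new look at the statistical model identification. *IEEE Trans. Automatic Control*, 19:716–723, 1974.
- T. W. Anderson. The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. *Proc. Amer. Math. Soc.*, 6:170–176, 1955.
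- P. C. Bellec. The noise barrier and the large signal bias of the Lasso and other convex estimators. arXiv:1804.01230, 2018.
- R. J. Bhansali and D. Y. Downham. Some properties of the order of an autoregressive model selected by a generalization of Akaike's FPE criterion. *Biometrika*, 64:547–551, 1977.
- S. Boucheron, G. Lugosi and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.
- G. C. Calafiore, C. Novara and M. Taragna. Leading impulse response identification via the weighted Elastic Net criterion. arXiv:1609.07029, 2016.
- M. Celentano and A. Montanari. Fundamental barriers to high-dimensional regression with convex penalties. *Ann. Statist.*, 50:170–196, 2022.
- D. L. Donoho and I. M. Johnstone. Ideal spatial adaptation by wavelet shrinkage. *Biometrika*, 81:425–455, 1994.
- R. D. Gill and B. Y. Levit. Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli*, 1:59–79, 1995.
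- A. Goldenshluger. Nonparametric estimation of transfer functions: rates of convergence and adaptation. *IEEE Trans. Information Theory*, 44:644–658, 1998.
- J. L. Hodges and E. L. Lehmann. Some applications of the Cramér–Rao inequality. In *Proc. Second Berkeley Symposium*, 13–22, 1951.
- L. Jacob, G. Obozinski and J.-P. Vert. Group Lasso with overlap and graph Lasso. In *Proc. ICML*, 2009.
- K. Knight and W. Fu. Asymptotics for Lasso-type estimators. *Ann. Statist.*, 28:1356–1378, 2000.
- H. Leeb and B. M. Pötscher. Sparse estimators and the oracle property, or the return of Hodges' estimator. *J. Econometrics*, 142:201–211, 2008.
- C. A. Micchelli, J. M. Morales and M. Pontil. Regularizers for structured sparsity. *Adv. Comput. Math.*, 38:455–489, 2013.
- J.-J. Moreau. Proximité et dualité dans un espace hilbertien. *Bull. Soc. Math. France*, 93:273–299, 1965.
- Y. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.
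- G. Obozinski and F. Bach. Convex relaxation for combinatorial penalties. arXiv:1205.1240, 2012.
- R. Shibata. Selection of the order of an autoregressive model by Akaike's information criterion. *Biometrika*, 63:117–126, 1976.
- F. Spitzer. A combinatorial lemma and its application to probability theory. *Trans. Amer. Math. Soc.*, 82:323–339, 1956.
- C. M. Stein. Estimation of the mean of a multivariate normal distribution. *Ann. Statist.*, 9:1135–1151, 1981.
- B. Tan, A. Yang and C. Rush. Spectral dependence of convex regularization: fundamental limits under right-rotationally invariant designs. arXiv:2608.07432, 2026.
- X. Yan and J. Bien. Hierarchical sparse modeling: a choice of two group Lasso formulations. *Statistical Science*, 32:531–560, 2017.
- Y. Yang. Can the strengths of AIC and BIC be shared? *Biometrika*, 92:937–950, 2005.
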